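# On the Cost of Transductive Regression on Large Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Many graphs whose node labels one would like to predict are too large to be read. This paper studies how much of such a graph must be inspected when predictions are wanted only at given test nodes. The graph is undirected and has $n$ nodes, the labels are bounded, and the $m$ training nodes and $u$ test nodes are drawn uniformly. The cost is the number of nodes whose edges are read, called probes, and not the running time.

Suppose that the rescaled Laplacian is known to have at most $d$ eigenvalues below $\lambda$. For any $\epsilon\in[d/m,1]$, we give an algorithm with mean squared error $O(\mathcal E\log n/\lambda+\epsilon)$ on labels of Dirichlet energy $\mathcal E$, which makes
$$\tilde O\Big(\sqrt{nu/(\lambda\epsilon)}+d/(\lambda\epsilon)\Big)$$
probes in expectation. The factor $\log n$ can be replaced by a constant, which gives the minimax error, at the price of an arbitrarily small power of $n$ in the cost. No cluster structure or bound on the number of neighbors is assumed, and the dependence of the leading term on $\lambda$ is quadratically better than that of standard collision counting. We also prove that $\Omega(\sqrt{nu/\lambda})$ probes are necessary for constant error when $\lambda$, $u/(\lambda n)$ and $m/\sqrt{\lambda nu}$ are below a small constant.

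## 1 Introduction

Vapnik [1998] argued that estimating a function at given points is a simpler task than estimating it everywhere. If simplicity is measured by the number of labels, this can fail: in realizable binary classification the two tasks have the same minimax rate [Tolstikhin and Lopez-Paz, 2016]. With very large amounts of unlabeled data there is a second measure, the amount of data that has to be processed.

Scalability was a main motivation for the study of transductive regression by Cortes and Mohri [2006]. Their algorithm combines local label estimates with a global fit, at a cost that can be linear in the number of unlabeled points. They ended by asking for approximations or new algorithms for the node labels of graphs as large as the web. At that scale even a linear cost, or the nearly linear cost of a Laplacian solver [Spielman and Teng, 2004], may be too high.

This paper answers that question for undirected graphs, with cost measured by the number of nodes inspected. Our reference method is regression on the first $d$ Laplacian eigenvectors [Belkin and Niyogi, 2004], whose bias is governed by the next eigenvalue $\lambda$. We show that, for fixed $d$ and fixed accuracy, its error bound can be matched at $u$ test nodes, up to a logarithmic factor, with $\tilde O(\sqrt{nu/\lambda})$ probes. When labels are scarce, this cost is optimal up to logarithms in $n$, $u$ and $\lambda$ simultaneously, whereas labeling every node takes $\Omega(n)$ probes. We also show that the logarithmic loss in accuracy can be traded for a small power of $n$ in the cost, and that such a trade-off is unavoidable.

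The closest earlier work concerns sublinear spectral clustering [Peng, 2020, Gluch et al., 2021, Kapralov et al., 2026]. These algorithms answer cluster membership queries with roughly $\sqrt n$ probes, and can trade preprocessing against query cost. They assume that the graph splits into expanders joined by sparse cuts. Following Goldreich and Ron [2000], they count collisions between the endpoints of random walks of length at least $1/\lambda$. In our problem, that technique costs about $\sqrt{nu}/\lambda$. For one test node and $\lambda=n^{-2/3}$, this is $n^{7/6}$, more than the size of the graph, while our bound is $n^{5/6}$.

Better dependence on $\lambda$ is known for related tasks. Ben-Hamou et al. [2018] estimate the size of a regular graph from intersections of whole walks in $O(\sqrt n/\lambda^{3/4})$ steps, which is optimal when every step is charged. Apers and Sarlette [2019] reach $\lambda^{-1/2}$ for expansion testing with a quantum algorithm. To our knowledge, the dependence $\sqrt{n/\lambda}$ had not been obtained classically for such spectral estimates on general graphs. Lower bounds of order $\sqrt n$ for testing are due to Goldreich and Ron [2002], and Chiplunkar et al. [2018] raised the exponent above $1/2$ using noisy parities. Our lower bound builds on their construction, with a different analysis that captures $u$ and $\lambda$.

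The problem is defined in Section 2 and the lower bounds are proved in Section 3. Section 4 describes the algorithm, and Section 5 bounds its error and its cost. Three lemmas are proved in the appendices.

## 2 Definition of the Problem

Let $G$ be an undirected graph with non-negative edge weights on a known set $V$ of $n\ge2$ nodes. Let $L$ be its Laplacian and $\Delta$ a known upper bound on its weighted degrees. The matrix
$$P=I-\frac{L}{2\Delta}$$
is symmetric, stochastic and positive semidefinite. A *walk* is a Markov chain with transition matrix $P$. The eigenvalues of the rescaled Laplacian $I-P$ are denoted by $0=\lambda_1\le\dots\le\lambda_n\le1$. For $h\colon V\to\mathbb R$, the norm and the Dirichlet energy are given by
$$\|h\|^2=\frac1n\,h^\top h,\qquad \mathcal E(h)=\frac1n\,h^\top(I-P)h .$$

The labels form an arbitrary function $y\colon V\to[-1,1]$. Nodes $x_1,\dots,x_{m+u}$ are drawn independently and uniformly from $V$. The algorithm receives all of them, together with the labels of the first $m$. It learns about the graph through *probes*: a probe of a node returns its incident edges and their weights. The algorithm may be adaptive and randomized, and it remembers the answers. It outputs predictions $\hat y_{m+1},\dots,\hat y_{m+u}$, whose test error is
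$$R=\frac1u\sum_{i=m+1}^{m+u}\big(\hat y_i-y(x_i)\big)^2 .$$

Expectations are over the sample and the random choices of the algorithm. The letters $c,c_0,c_1,C$ denote positive absolute constants, and $\tilde O$ hides a fixed power of $\log n$.

## 3 Lower Bounds on the Error and the Cost

We first record the error that no amount of probing can avoid. This is a standard argument, and it serves as our benchmark.

**Proposition 1** *Let $2\le d\le m\le n/2$, $0<\lambda\le1/2$ and $0\le\alpha\le1$. Every algorithm has $\mathbb ER\ge c(\alpha+d/m)$ on some instance with $\lambda_{d+1}\ge\lambda$ and $\mathcal E(y)\le\alpha\lambda$.*

*Proof.* Partition $V$ into $d-1$ parts of size $\lfloor n/m\rfloor$ and one remaining part. Take $P=(1-\lambda)I+\lambda\Pi$, where $\Pi$ averages within parts. Then $\lambda_{d+1}=\lambda$ and $\mathcal E(y)\le\lambda\|y\|^2$.

Independent random signs on $\lfloor\alpha n\rfloor$ nodes, with zeros elsewhere, force an error of at least $(\alpha-1/n)/2$. One random sign for each of the first $d-1$ parts, with zeros elsewhere, gives zero energy. Each such part has mass at least $1/(2m)$ and contains no training node with probability at least $1/4$, so the error is at least $(d-1)/(8m)$. The larger of the two bounds proves the claim. $\square$

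The next theorem shows that many probes are needed even when this benchmark is close to zero.

**Theorem 1** *There is a constant $c_0>0$ with the following property. Let $0<\lambda\le c_0$, $0\le\alpha\le1$, $1\le u\le c_0\lambda n$ and $m\le c_0\sqrt{\lambda nu}$. Consider the unweighted graphs with at most $n$ nodes, degrees at most $\Delta=4$ and $\lambda_3\ge\lambda$, with labels in $\{-1,1\}$ such that $\mathcal E(y)\le\alpha\lambda$. If an algorithm has $\mathbb ER\le1/4$ and makes at most $Q$ probes in expectation on each of these instances, then*
$$Q\ge c_0\sqrt{\frac{nu}{\lambda}}\Big(\frac{\lambda n}{u}\Big)^{c_0\alpha}. \tag{1}$$

*Proof.* We define a problem on a smaller graph and then hide each edge of that graph among about $1/\lambda$ nodes.

*The base problem.* Let $N$ be even and $0\le\delta\le1/2$. The base graph is the union of three independent uniform perfect matchings on $N$ vertices. Each vertex $v$ has an independent uniform sign $\sigma_v$. Each edge $e=\{v,v'\}$ has a sign $\eta_e$, equal to $\sigma_v\sigma_{v'}$ flipped independently with probability $\delta$. A *query* $(v,j)$ returns the partner of $v$ in matching $j$ and the sign of that edge. The signs of $m$ uniform vertices are given, and those of $u$ uniform vertices are to be guessed.

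By Lemma 3 (Appendix A), an algorithm making at most $q$ queries gets an expected fraction at least $0.4$ of them wrong if $u\le N$ and
$$m+u+2q\le10^{-3}\sqrt{Nu}\,(N/u)^{\delta/2}. \tag{2}$$

*The graph.* For an even $g$, fix an expander of degree at most 3 on $\{1,2,3\}\times\{1,\dots,g\}$, as in Appendix A. Replace each base vertex $v$ by a copy of it. For each $j$, choose a *port* of $v$ independently and uniformly in $\{j\}\times\{1,\dots,g\}$. An edge of matching $j$ now joins the corresponding ports. Call this graph $G_0$.

The graph $G$ has two nodes $(z,1)$ and $(z,-1)$ for each node $z$ of $G_0$. An edge $\{z,z'\}$ inside an expander joins $(z,s)$ to $(z',s)$, for $s=\pm1$. An edge $e=\{z,z'\}$ between ports joins $(z,s)$ to $(z',s\eta_e)$. If $z$ lies in the expander of $v$, set $y(z,s)=s\sigma_v$.

The graph $G$ has $6gN$ nodes. By Lemma 2 (Appendix A), $\lambda_3\ge c_1/g$ with probability at least $0.99$ when $N$ is large, where $c_1\le1$. Only flipped edges join different labels, so $\mathbb E\,\mathcal E(y)=\delta/(4g)$. Let $g$ be the largest even integer not exceeding $c_1/\lambda$, let $N$ be the largest even integer with $6gN\le n$, and let $\delta=c_1\alpha/200$. For $c_0$ small, $g=\Theta(1/\lambda)$, and $N=\Theta(\lambda n)$ is large. By Markov's inequality, the instance satisfies all the assumptions with probability at least $0.98$.

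*The reduction.* Stop the given algorithm after $100Q$ probes. A base algorithm can simulate it by drawing the ports itself and making a query whenever a probe finds the port of an edge not yet known.

Until that edge is known, its port is uniform among those of its $g$ possible positions that have not been probed. If fewer than $g/2$ of them have been probed, the next probe finds it with probability at most $2/g$. At most $200Q/g$ ports have $g/2$ or more of their positions probed. The expected number of queries is therefore at most $400Q/g$. Stop the simulation if it needs more than $q=\lfloor4\cdot10^4Q/g\rfloor$ queries.

A prediction of the wrong sign has squared error at least 1. Accounting for invalid instances and for the two stopping rules, the base algorithm errs on an expected fraction at most $0.25+0.02+0.01+0.01<0.4$ of the test vertices. Hence Inequality 2 fails. For $c_0$ small, $m+u$ is at most half of its right-hand side. Thus $Q\ge c\,g\sqrt{Nu}\,(N/u)^{\delta/2}$, which gives Inequality 1. $\square$

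An algorithm that outputs a prediction for every node solves the problem for every $u$. Taking $u=\lfloor c_0\lambda n\rfloor$ shows that it needs $\Omega(n)$ probes on these instances whenever $1\le m\le c_0^2\lambda n$.

## 4 Transductive Regression Algorithm

The algorithm is given $d$ and $\lambda>0$ such that $\lambda_{d+1}\ge\lambda$. Set
$$\tau=\lceil1/\lambda\rceil,\qquad \Lambda=\lceil\log_2n\rceil,\qquad U=\frac1\tau\sum_{i=0}^{\tau-1}P^i .$$
In this section we assume $\tau\le n$. The set of times $\{a\tau,\dots,(a+1)\tau-1\}$ is called *block $a$*.

We first define a global estimate, which depends on the whole graph. We then construct an unbiased local estimate of its value at a test node.

### 4.1 Global Estimate

Fix an integer $K>14\Lambda$, a number $W\ge1$, and a polynomial filter
$$F=\sum_{14\Lambda\tau\le T<K\tau}w_TP^T,\qquad |w_T|\le W/\tau. \tag{3}$$
We put $w_T=0$ for all other $T$. The coefficients will be chosen in Section 5. The global estimate is
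$$f(x)=\frac nm\sum_{i=1}^mF(x,x_i)\,y(x_i). \tag{4}$$
Its expectation over the training nodes is $(Fy)(x)$.

The entry $F(x,x_i)$ is a weighted sum over paths from $x$ to $x_i$. Since $P$ is symmetric, such a path can be sampled by starting a walk at each end and joining the two walks when they meet. If they must meet at their endpoints, there are $n$ possible meeting places, and about $\sqrt{nu}$ walks are needed.

We instead make them meet at a sparse random set of landmarks. With $n/\tau$ landmarks, about $\sqrt{nu/\tau}$ walks should suffice, for a total of about $\sqrt{nu\tau}$ probes. The difficulty is that a walk may visit far fewer than $\tau$ distinct nodes in a block, and so miss every landmark. Such stretches need denser landmarks and more samples. They also cost fewer probes, and the construction below balances the two effects, even when one path contains stretches of both kinds.

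Random landmarks for walks appear in [Broder et al., 1994] and nested landmark sets in [Thorup and Zwick, 2005]. Choosing among the ways of joining two half-paths is familiar from bidirectional path tracing [Veach and Guibas, 1995].

### 4.2 Local Estimates

#### 4.2.1 Landmarks and meeting points

Let $M_l=2^{2^l}$, so that $M_{l+1}=M_l^2$. Let $J$ be the least $l\ge0$ with $M_l^2\ge\tau$. Then $J+1\le2^J\le\Lambda$.

Give each node an independent uniform priority in $[0,1]$, drawn when it is first needed. Let $Z_l$ be the set of nodes of priority at most $M_l^2/\tau$. Thus
$$Z_{-1}:=\emptyset\subseteq Z_0\subseteq\dots\subseteq Z_J=V,\qquad \mathbb E|Z_l|\le nM_l^2/\tau. \tag{5}$$

Each path $\gamma=(\gamma_0,\dots,\gamma_T)$ with $T\ge14\Lambda\tau$ is assigned one *meeting point* $(l,p)$. Start with $l=J$ and $p=\lfloor T/2\rfloor$, and repeat the following steps.

1. Move $p$ to the first time in its block at which $\gamma$ is in $Z_l$.
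2. If $\gamma$ visits $Z_{l-1}$ within $(2^l+1)\tau$ steps of time $p$, in either direction, move $p$ to the earliest such time and decrease $l$ by one. Otherwise stop.

**Lemma 1** *The meeting point $(l,p)$ has the following properties.*

- *(i) It satisfies $\Lambda\tau\le p\le T-\Lambda\tau$.*
- *(ii) The time $p$ is the first in its block at which $\gamma$ is in $Z_l$.*
- *(iii) The path avoids $Z_{l-1}$ within $(2^l+1)\tau$ steps of time $p$.*

*Proof.* The procedure maintains $\gamma_p\in Z_l$ and stops at level 0 at the latest. Properties (ii) and (iii) hold when it stops. At level $l$, the time $p$ moves by at most $(2^l+2)\tau\le3\cdot2^l\tau$. Its total displacement is at most $6\cdot2^J\tau\le6\Lambda\tau$, and it starts at least $7\Lambda\tau$ steps from both ends. $\square$

#### 4.2.2 Trunks and branches

Fix positive integers $A$ and $B$. Run $A$ independent walks of length $K\tau$ from each training node, and $B$ from each test node. These are the *trunks*.

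For each trunk, each level $0\le l\le J$ and each block $\Lambda\le a<K$, start $M_l$ independent *branches* from the position of the trunk at time $(a-2^l)\tau$. A branch is a walk that continues until the end of block $a$. It is halted, without a further probe, as soon as it is in $Z_{l-1}$. The initial part of the trunk followed by such a branch is called an *$(l,a)$-walk*.

For the definitions and the analysis, imagine that no branch is halted. Let $\omega$ be an $(l,a)$-walk from a test node and $\omega'$ an $(l,b)$-walk from a training node. Let $\chi(p,p')=1$ if $\omega_p=\omega'_{p'}$ and the joined path
$$(\omega_0,\dots,\omega_p,\omega'_{p'-1},\dots,\omega'_0)$$
has meeting point $(l,p)$. Let $\chi(p,p')=0$ otherwise. Define
$$\xi(\omega,\omega')=n\,y(\omega'_0)\sum_{p\in\text{block }a}\ \sum_{p'\in\text{block }b}w_{p+p'}\,\chi(p,p'). \tag{6}$$

If $\chi(p,p')=1$, each branch reaches the meeting point in fewer than $(2^l+1)\tau$ steps. By Lemma 1(iii), neither is halted before then. Hence $\xi$ can be computed from the halted branches.

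For a test node $x$, let $Y_{l,a,b}$ be the average of $\xi$ over the $BM_l$ choices of $\omega$ starting at $x$ and the $mAM_l$ choices of $\omega'$. The prediction at $x$ is
$$\hat y=\sum_{l=0}^J\ \sum_{\Lambda\le a,b<K}Y_{l,a,b}. \tag{7}$$
The walks from the training nodes are shared by all test nodes.

## 5 Error and Cost of the Algorithm

The following theorem holds for every filter of the form given in Equation 3.

**Theorem 2** *Assume that $\lambda_{d+1}\ge\lambda$, $d\le m$ and $\tau\le n$. The algorithm makes at most $CK^2\tau(mA+uB)$ probes in expectation. Conditionally on the sample, its prediction $\hat y$ at a test node $x$ has mean $f(x)$. Moreover,*
$$\mathbb E\big(\hat y-f(x)\big)^2\le CW^2K^6\Big(\frac1B+\frac d{mA}+\frac n{\tau\,mAB}\Big). \tag{8}$$

*Proof.* We treat the cost, the mean and the variance in turn.

*Cost.* For a given trunk and block, the two branches of level 0 make at most $4\tau$ probes. Let $l\ge1$. The trajectory of a branch, ignoring halting, is independent of the priorities. Each new node on it belongs to $Z_{l-1}$ with probability $M_{l-1}^2/\tau=M_l/\tau$. The branch therefore probes at most $\tau/M_l$ distinct nodes in expectation, and the $M_l$ branches together at most $\tau$. Summing over levels, blocks and trunks, and adding the trunks themselves, gives the bound.

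*Mean.* Fix the priorities and a path $\gamma$ from $x$ to $x_i$ of length $T$, with $w_T\ne0$. By Lemma 1(i), exactly one choice of $(l,a,b,p,p')$ in Equations 6 and 7 can count this path. By the symmetry of $P$, the walks $\omega$ and $\omega'$ begin with its two halves with probability $\prod_{t<T}P(\gamma_t,\gamma_{t+1})$. Summing over paths gives $nF(x,x_i)y(x_i)$, and averaging over $i$ gives $f(x)$.

*Variance.* Keep the priorities fixed, and fix $(l,a,b)$. A single pair $(\omega,\omega')$ consists of two independent walks with uniform starting points. Let $\zeta$ be the first node of $Z_l$ visited by $\omega$ in block $a$. Define
$$H=\frac n\tau\,\#\{p'\in\text{block }b:\ \omega'_{p'}=\zeta\}, \tag{9}$$
with $H=0$ if $\zeta$ does not exist. By Lemma 1(ii), $|\xi|\le WH$.

Let $E_1,E_2,E_3$ integrate over $\omega$ conditionally on its starting point, its trunk part and the whole walk, respectively. Define $E'_1,E'_2,E'_3$ likewise for $\omega'$, and let $E'_0$ integrate over $\omega'$ entirely. With $E_0=E'_{-1}=0$, we have the orthogonal decomposition
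$$\xi=\sum_{i=1}^3\sum_{j=0}^3\xi_{ij},\qquad \xi_{ij}=(E_i-E_{i-1})(E'_j-E'_{j-1})\xi .$$
Accordingly, $Y_{l,a,b}=\sum_{i,j}\bar\xi_{ij}$, where $\bar\xi_{ij}$ is an average of $N_iN'_j$ copies of $\xi_{ij}$ and
$$(N_1,N_2,N_3)=(1,B,BM_l),\qquad (N'_0,N'_1,N'_2,N'_3)=(1,m,mA,mAM_l).$$

Two distinct copies are orthogonal. Indeed, one of them is centered with respect to a training node, trunk or branch on which the other does not depend. Therefore
$$\mathbb E\,\bar\xi_{ij}^{\,2}=\frac{\mathbb E\,\xi_{ij}^2}{N_iN'_j}\le\frac{W^2\,\mathbb E(E_iE'_jH)^2}{N_iN'_j}. \tag{10}$$

The sum $\bar\xi_{10}+\bar\xi_{11}$ is the conditional mean of $Y_{l,a,b}$ given the sample. It remains to bound the other terms. For $j\ge1$, Lemma 4 (Appendix B) gives
$$\mathbb E(E_iE'_jH)^2\le32d+16|Z_l|\,e^{-2(D_i+D'_j)}, \tag{11}$$
where $(D_1,D_2,D_3)=(a,2^l,0)$ and $(D'_1,D'_2,D'_3)=(b,2^l,0)$. There are three cases.

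- If $j=0$ and $i\ge2$, then $E'_0H\le1$ because $\omega'$ is stationary. The right-hand side of Inequality 10 is at most $W^2/B$.
- If $j\ge1$ and exactly one of $i,j$ equals 1, then $|Z_l|e^{-2(D_i+D'_j)}\le ne^{-2\Lambda}\le1$. The right-hand side is at most $48W^2d/(m\min(A,B))$, and $d/(mB)\le1/B$.
- If $i,j\ge2$, then $e^{-2\cdot2^l}\le1/M_l$ implies $e^{-2D_i}/N_i\le1/(BM_l)$ and $e^{-2D'_j}/N'_j\le1/(mAM_l)$. The right-hand side is at most $W^2(32d+16|Z_l|/M_l^2)/(mAB)$.

Now average over the priorities, using $\mathbb E|Z_l|/M_l^2\le n/\tau$. The triangle inequality in $L^2$, applied to the at most $K^3$ triples $(l,a,b)$, yields Inequality 8. $\square$

A suitable filter turns Theorem 2 into an explicit guarantee. The labels need not be smooth, since the bound compares them with any smooth function $h$.

**Corollary 1** *Let $\lambda_{d+1}\ge\lambda>0$ and $d/m\le\epsilon\le1$, and let $\kappa$ be an integer with $2\le\kappa\le14\Lambda$. There is an algorithm, given $d,\lambda,\epsilon$ and $\kappa$, such that*
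$$\mathbb ER\le\inf_{h\colon V\to\mathbb R}\Big(\|y-h\|+\sqrt{6\kappa\,\mathcal E(h)/\lambda}\Big)^2+3\epsilon, \tag{12}$$
*and whose expected number of probes is*
$$\tilde O\Big(n^{90/\kappa}\Big(\sqrt{\frac{nu}{\lambda\epsilon}}+\frac d{\lambda\epsilon}\Big)\Big). \tag{13}$$

*Proof.* By discarding training nodes, we may assume $m=\lceil d/\epsilon\rceil$. Let $r=\lceil14\Lambda/\kappa\rceil$ and
$$\phi(z)=\sum_{j=r}^{2r-1}\binom{2r-1}jz^j(1-z)^{2r-1-j},\qquad F=U\phi(P^{\kappa\tau}).$$
The polynomial $\phi$ is divisible by $z^r$, and the absolute values of its coefficients sum to at most $3^{2r-1}$. Since $14\Lambda\le r\kappa\le28\Lambda$, Equation 3 holds with $K=56\Lambda$ and $W=9^r$. In particular, $W^2=O(n^{90/\kappa})$.

For $z\in[0,1]$, $\phi(z)$ is a binomial tail probability. Markov's inequality gives $1-\phi(z)\le2(1-z)$, and a union bound gives $\phi(z)\le(4z)^r$. The eigenvalue $F_i\in[0,1]$ of $F$ associated with $\lambda_i$ thus satisfies
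$$1-F_i\le\tfrac12\tau\lambda_i+2\kappa\tau\lambda_i\le6\kappa\lambda_i/\lambda .$$
For $i>d$, it also satisfies $F_i\le(4e^{-\kappa})^r\le e^{-r\kappa/4}\le1/n$. Consequently, for every $h$,
$$\|y-Fy\|\le\|y-h\|+\sqrt{6\kappa\,\mathcal E(h)/\lambda},\qquad \operatorname{tr}F^2\le d+1 .$$

Since $\hat y$ is unbiased for $f(x)$, and $f(x)$ is unbiased for $(Fy)(x)$,
$$\mathbb ER=\|y-Fy\|^2+\mathbb E\big(f(x)-(Fy)(x)\big)^2+\mathbb E\big(\hat y-f(x)\big)^2 .$$
The training nodes are independent, so the second term is at most $\operatorname{tr}F^2/m\le2\epsilon$.

For the third term, let $\rho=3CW^2K^6/\epsilon$, where $C\ge1$ is the constant of Inequality 8. If $\rho u\tau>n$, read the whole graph and output $f(x)$ exactly. This takes $n\le\sqrt{\rho nu\tau}$ probes. Otherwise $\tau\le n$, and we choose
$$A=\Big\lceil\frac1m\max\big(\rho d,\sqrt{\rho nu/\tau}\big)\Big\rceil,\qquad B=\Big\lceil\sqrt{\rho n/(\tau u)}\Big\rceil\ge\rho .$$
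Each of the three fractions in Inequality 8 is then at most $1/\rho$, so the third term is at most $\epsilon$. The expected number of probes is $O\big(K^2(\sqrt{\rho nu\tau}+\rho d\tau)\big)$, which is within the stated bound. $\square$

With $\kappa=14\Lambda$, the factor $n^{90/\kappa}$ is bounded and the error is $O(\mathcal E(y)\log n/\lambda+\epsilon)$. With $\kappa$ a large constant and $\epsilon=d/m$, the error is $O(\mathcal E(y)/\lambda+d/m)$, which is minimax optimal by Proposition 1. Combining the upper and lower bounds gives the cost of constant accuracy.

**Corollary 2** *Let $\lambda,u,m$ satisfy the assumptions of Theorem 1, with $m\ge48$, and let $0\le\alpha\le1/96$. Let $Q^*$ be the least worst-case expected number of probes with which $\mathbb ER\le1/4$ can be guaranteed on all instances with at most $n$ nodes, $\lambda_3\ge\lambda$ and $\mathcal E(y)\le\alpha\lambda$. Then*
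$$c_0\sqrt{\frac{nu}\lambda}\Big(\frac{\lambda n}u\Big)^{c_0\alpha}\le Q^*\le\tilde O\Big(\sqrt{\frac{nu}\lambda}\;n^{C\alpha}\Big).$$

*Proof.* The lower bound is Theorem 1. For the upper bound, apply Corollary 1 with $d=2$, $\epsilon=1/24$, $h=y$ and $\kappa=\min(14\Lambda,\lfloor1/(48\alpha)\rfloor)$. The error is at most $6\kappa\alpha+3\epsilon\le1/4$. The term $d/(\lambda\epsilon)$ is absorbed because $\lambda n\ge1$. $\square$

In this range of parameters, $Q^*$ equals $\sqrt{nu/\lambda}$ up to logarithmic factors when $\alpha\le1/\log n$. When $u\le\lambda n^{0.99}$, it equals $\sqrt{nu/\lambda}\;n^{\Theta(\alpha)}$ up to such factors for all $\alpha\le1/96$. The small power of $n$ paid in Corollary 1 for minimax accuracy therefore cannot be replaced by a power of $\log n$.

## 6 Conclusion

For smooth labels, few training nodes and constant accuracy, predicting at $u$ nodes of an undirected graph takes $\sqrt{nu/\lambda}$ probes in the worst case, up to logarithmic factors. Transduction can thus be much cheaper than labeling the whole graph, and the advantage ends when $u$ reaches the order of $\lambda n$.

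Several questions remain. Our walks revisit nodes free of charge, and we do not know whether the same bound can be achieved for the running time. We have not determined the optimal dependence on $\epsilon$ and $d$, or the cost when $m$ is much larger than $\sqrt{\lambda nu}$. Finally, the algorithm uses the symmetry of $P$, so applying it to a directed graph requires access to incoming as well as outgoing links.

## A Properties of the Hard Instances

We use the following case of the theorem of Friedman [2008]. With probability tending to 1, the union of three independent uniform perfect matchings on $N$ vertices has second adjacency eigenvalue at most $2.9$. Its second Laplacian eigenvalue is then at least $0.1$.

This also provides the expanders used in Theorem 1. After deleting parallel edges, and using a path for small sizes, we obtain for every even $g$ a graph on $3g$ nodes with degrees at most 3 and second Laplacian eigenvalue at least $c$.

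**Lemma 2** *If the second Laplacian eigenvalue of the base graph is at least $0.1$, then the graph $G$ of Theorem 1 has $\lambda_3\ge c_1/g$, whatever the ports and the signs.*

*Proof.* Let $h$ be a function on $G_0$, let $\mathcal D(h)$ be the sum of its squared differences along edges, and let $\bar h(v)$ be its mean on the expander of $v$. By expansion, the squared deviations of $h$ from these means sum to at most $C\mathcal D(h)$. For a base edge $\{v,v'\}$ with ports $z$ and $z'$,
$$(\bar h(v)-\bar h(v'))^2\le3\big[(\bar h(v)-h(z))^2+(h(z)-h(z'))^2+(h(z')-\bar h(v'))^2\big].$$
The ports are distinct, so these terms also sum to at most $C\mathcal D(h)$. If $h$ has mean zero, the expansion of the base graph gives $\sum_v\bar h(v)^2\le C\mathcal D(h)$, and hence $\sum_zh(z)^2\le Cg\,\mathcal D(h)$. The second eigenvalue $\lambda_*$ of the rescaled Laplacian of $G_0$ is thus at least $c/g$.

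The Laplacian of $G$ preserves the functions that are even, and those that are odd, under $(z,s)\mapsto(z,-s)$. On even functions it has the spectrum of $G_0$. Suppose that two orthonormal odd eigenfunctions $h_1,h_2$ have eigenvalues at most $\beta\lambda_*$, and let $h_3=(h_1+h_2)/\sqrt2$.

Each $|h_i|$ is even, has norm 1, and has energy at most $\beta\lambda_*$. Its variance is therefore at most $\beta$, which implies $\||h_i|-1\|^2\le2\beta$. At every node, however, one of $|h_1|,|h_2|,|h_3|$ differs from 1 by at least $0.1$. Thus $6\beta\ge0.01$, and $\lambda_3\ge\lambda_*/600$. $\square$

**Lemma 3** *If $u\le N$ and Inequality 2 holds, every algorithm for the base problem that makes at most $q$ queries guesses an expected fraction at least $0.4$ of the test signs wrongly.*

*Proof.* We may assume that the algorithm is deterministic and never queries a known edge. Let $s=m+u+2q$ and $\theta=1-2\delta$. Call a vertex *seen* once it has appeared in the sample, in a query or in an answer. At most $s\le N/2$ vertices are ever seen.

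The answer to a query is uniform over a set containing all unseen vertices. Any given vertex is therefore returned with conditional probability at most $2/N$. A query that returns a seen vertex is a *collision*. The expected number of collisions is at most $2qs/N\le s^2/N$.

Grow a tree from each test vertex that occurs only once in the sample. When a query at a vertex of the tree returns an unseen vertex, attach it as a child. These trees are disjoint.

Fix a test vertex $x$ that has a tree. We enlarge the history by disclosing the signs $\sigma_v$ at both ends of each collision, one at a time, before the sign of its edge. Given this history, the law of $\sigma$ is proportional to
$$\prod_{e=\{v,v'\}\text{ revealed}}(1+\theta\eta_e\sigma_v\sigma_{v'}),$$
restricted to the given and disclosed values. The factors of collision edges are constant. Hence the signs in the tree of $x$ follow an Ising model on that tree with some values fixed, independently of the other signs. Attaching a leaf does not change the law of $\sigma_x$. Thus the martingale $\mathbb E[\sigma_x\mid\text{history}]$, which starts at zero, moves only when a sign in this tree is disclosed.

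Disclosing a sign at depth $k$ gives an increment of conditional variance at most $\theta^{2k}$. This is the known fact that fixing spins does not increase influences on a tree [Berger et al., 2005], and we recall the argument. The claim is trivial if $\theta=1$. Otherwise, the signs on the path from the disclosed vertex to $x$ form a Markov chain. Each transition probability from $t$ to $t'$ is proportional to $(1+\beta t')(1\pm\theta tt')$ for some $\beta\in[-1,1]$. The two conditional means of $t'$ differ by
$$\frac{2\theta(1-\beta^2)}{1-\beta^2\theta^2}\le2\theta .$$
After $k$ steps, the two conditional means of $\sigma_x$ differ by at most $2\theta^k$, which proves the claim.

Let $r=\lceil\frac14\log_2(N/u)\rceil$. A tree has at most $3\cdot2^r$ vertices of depth less than $r$, and at most $3\cdot2^r$ queries are made at them. The expected number of collision ends at these vertices is at most
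$$3\cdot2^r\Big(\frac{2s}N+\frac{2q}N\Big)\le\frac{9\cdot2^rs}N .$$
The expected number of all collision ends, in all the trees together, is at most $2s^2/N$. A test vertex is repeated in the sample with probability at most $s/N$. Therefore the final posterior means $\mu_1,\dots,\mu_u$ of the test signs satisfy
$$\frac1u\sum_{i=1}^u\mathbb E\mu_i^2\le\frac{2s^2\theta^{2r}}{Nu}+\frac{10\cdot2^rs}N .$$

We have $\theta^{2r}\le(N/u)^{-\delta}$ and $2^r\le2(N/u)^{1/4}$. By Inequality 2 and $\delta\le1/2$, the right-hand side is at most $2\cdot10^{-6}+0.02<0.04$. Any guess of the $i$th sign is wrong with probability at least $(1-\mathbb E|\mu_i|)/2$. By the Cauchy-Schwarz inequality, the average of these probabilities is at least $0.4$. $\square$

## B Second Moments of Meetings

The next lemma shows that walks meeting in a set $Z$ behave like samples from a space of dimension $|Z|$, however often they revisit their nodes.

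**Lemma 4** *Assume that $\lambda_{d+1}\ge\lambda$. Let $\omega,\omega'$ be independent walks with uniform starting points, and define $H$ by Equation 9 with an arbitrary set $Z\subseteq V$ in place of $Z_l$. For integers $0\le D\le a$ and $0\le D'\le b$, let $H_{D,D'}$ be the conditional expectation of $H$ given $\omega$ up to time $(a-D)\tau$ and $\omega'$ up to time $(b-D')\tau$. By convention, $D=0$ or $D'=0$ means that the whole corresponding walk is given. Then*
$$\mathbb EH_{D,D'}^2\le32d+16|Z|\,e^{-2(D+D')}.$$

*Proof.* Let $\nu(z)=n\Pr[\zeta=z]$. By the strong Markov property and the symmetry of $P$, the number $\frac\tau n(U\nu)(v)$ is the expected number of visits of $\omega$ to $v$ during the $\tau$ consecutive times beginning with its first visit to $Z$ in block $a$. This count is zero if there is no such visit. These times lie in blocks $a$ and $a+1$, which together contain $2\tau/n$ visits to $v$ in expectation. Hence
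$$(U\nu)(v)\le2\quad\text{for all }v\in V. \tag{14}$$

Let $\pi(z)$ be the fraction of block $b$ that $\omega'$ spends at $z$. By stationarity,
$$\Sigma(z,z'):=n\,\mathbb E[\pi(z)\pi(z')]=\frac1{\tau^2}\sum_{0\le i,j<\tau}P^{|i-j|}(z,z')\le2U(z,z'). \tag{15}$$

Define two random vectors, indexed by the nodes $z\in Z$ with $\nu(z)>0$:
$$X(z)=\sqrt{n/\nu(z)}\;\mathbf 1\{\zeta=z\},\qquad X'(z)=\sqrt{n\,\nu(z)}\;\pi(z).$$
Then $H=X^\top X'$ almost surely, and $\mathbb EXX^\top=I$. The matrix $\mathbb EX'X'^\top$ is similar to the non-negative matrix with entries $\Sigma(z,z')\nu(z')$. By Inequalities 14 and 15, the row sums of the latter are at most 4. Thus $\mathbb EX'X'^\top\preceq4I$.

Let $\Gamma$ and $\Gamma'$ be the second moment matrices of the conditional expectations of $X$ and $X'$ specified by $D$ and $D'$. By Jensen's inequality, both are at most $4I$. By independence, $\mathbb EH_{D,D'}^2=\operatorname{tr}(\Gamma\Gamma')$.

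Let $\Phi$ be the matrix whose row $v$ is $n^{-1/2}\,\mathbb E[X^\top\mid\omega_{a\tau}=v]$. Jensen's inequality also gives $\Phi^\top\Phi\preceq4I$. Let $\Pi$ be the orthogonal projection on the eigenvectors associated with $\lambda_1,\dots,\lambda_d$. For $D\ge1$, the Markov property and $\lambda_{d+1}\ge1/\tau$ yield
$$\Gamma=\Phi^\top P^{2D\tau}\Phi\preceq\Phi^\top\Pi\Phi+4e^{-2D}I,\qquad\operatorname{tr}(\Phi^\top\Pi\Phi)\le4d .$$
The upper bound on $\Gamma$ also holds for $D=0$, since $\Gamma\preceq4I$. The same argument applied to $X'$ gives $\operatorname{tr}\Gamma'\le4d+4|Z|e^{-2D'}$. Therefore
$$\operatorname{tr}(\Gamma\Gamma')\le4\operatorname{tr}(\Phi^\top\Pi\Phi)+4e^{-2D}\operatorname{tr}\Gamma'\le32d+16|Z|\,e^{-2(D+D')}.\qquad\square$$
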